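\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{notation}{Notation}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Deep Linear Networks on Low-dimensional Data:\\
Convergence and Side Effects from Almost Every Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the training inputs lie in a proper subspace of $\mathbb R^d$, the loss says nothing about how a network varies transversally to that subspace. He, Tsai and Ward bounded this variation for deep linear networks, assuming exactly balanced layers and a condition along the trajectory. We remove both assumptions. For scalar-output linear networks of any depth and widths, and for any data, we prove that gradient flow and small-step gradient descent reach a global minimizer from almost every initialization. This settles the scalar-output case of the overfitting conjecture of Chitour, Liao and Couillet. We then determine the transversal derivative of the trained network, up to an error controlled by the initial imbalance. For small random weights we obtain its asymptotic size and the asymptotic training time. The main tool is a criterion under which gradient methods avoid saddle points whose Hessian vanishes.
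\end{abstract}

\section{Introduction}

High-dimensional data sets are often believed to concentrate near manifolds of much smaller dimension \cite{FMN}. A network fitted to such data is nevertheless a function on the whole ambient space, and noise or a shift of distribution will cause it to be evaluated away from the manifold. Its reliability there depends on its derivative in the normal directions. The loss does not see this derivative, which is selected by the architecture, the initialization and the training algorithm.

He, Tsai and Ward \cite{HTW} studied this selection when the manifold is a linear subspace. Their main theorem on linear neural networks (LNNs) \cite[Theorem 2.4]{HTW} shows that hidden layers shrink the transversal derivative for one region of initial values, which is a regularization effect, and enlarge it for another, which is a side effect. The theorem concerns gradient flow from an exactly balanced initialization, an event of probability zero under the usual random schemes. It gives one-sided bounds, valid as long as the trajectory avoids a certain hypersurface. Three questions remain. Does training from a typical initialization fit the data at all, given the very degenerate saddle points of a deep network? If so, what is the transversal derivative at the end? How long does training take?

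We answer these questions for the scalar-output LNNs of \cite{HTW}.
\begin{enumerate}
\item From almost every initialization, gradient flow and gradient descent avoid all non-minimal critical points, including those at which the Hessian is zero (Theorem~\ref{thm:avoid}). Nothing is assumed about depth, width, balance, scale or whitening. This follows from a general result on analytic functions (Theorem~\ref{thm:flat}).
\item Our main theorem (Theorem~\ref{thm:main}) gives a two-sided law for the transversal derivative, valid for all time and at the trained network. For gradient flow its error is at most four times the initial imbalance. In the balanced case it yields both bounds of \cite{HTW} without any condition on the region or the trajectory (Corollary~\ref{cor:balanced}).
\item For Gaussian initialization of small variance $\nu^2$ and depth $L$:
\begin{itemize}
\item the mean square transversal derivative is asymptotically $\|w_x^*\|^{2-2/L}$ times that of linear regression, where $w_x^*$ is the least-squares solution (Theorem~\ref{thm:gauss});
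\item for $L\ge3$, the training time is almost surely asymptotic to a finite multiple of $\nu^{2-L}$ (Theorem~\ref{thm:time}), which matches the exponent of the lower bound in \cite[Theorem 2.3]{HTW}.
\end{itemize}
\end{enumerate}

The rest of this section fixes the setting and shows the main idea on a simplified flow. Section~\ref{sec:conv} treats convergence, and Section~\ref{sec:depth} treats the effects of depth. Section~\ref{sec:summary} summarizes the results and their limits. The remaining proofs are in the appendices.

\subsection{The setting}

Let $\{(\bm x_i,g_i)\}_{i=1}^N\subset\mathbb R^d\times\mathbb R$ be the data and let $\mathcal M$ be the span of the inputs. Training commutes with rotations of the input space, so we may take $\mathcal M=\mathbb R^{d_x}\times\{0\}$ and $\bm x_i=(x_i,0)$, with $d=d_x+d_y$. The case $d_y=0$ is allowed. Put
\[
A=\frac1N\sum_{i=1}^N x_ix_i^T,\qquad b=\frac1N\sum_{i=1}^N g_ix_i,\qquad w_x^*=A^{-1}b .
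\]
The matrix $A$ is positive definite, and we call its least eigenvalue $\lambda$. We assume $b\neq0$, since otherwise the zero function is already optimal.

An LNN of depth $L\ge2$ is the function
\[
f(\bm x;\theta)=W^L\cdots W^1\bm x=\bm w^T\bm x=w_x^Tx+w_y^Ty,\qquad \theta=(W^1,\dots,W^L),
\]
where $\bm x=(x,y)$, $W^\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$, $n_0=d$ and $n_L=1$. The hidden widths are arbitrary positive integers. The transversal derivative $\partial f/\partial y$ is $w_y$. Splitting $W^1=(W^1_x\ W^1_y)$, we have
\begin{equation}\label{eq:v}
w_x=(W^1_x)^Tv,\qquad w_y=(W^1_y)^Tv,\qquad v:=(W^L\cdots W^2)^T .
\end{equation}
The loss is
\[
J(\theta)=\frac1{2N}\sum_{i=1}^N\big(f(\bm x_i;\theta)-g_i\big)^2
=J_{\min}+\tfrac12(w_x-w_x^*)^TA(w_x-w_x^*).
\]
It depends only on $\theta_x:=(W^1_x,W^2,\dots,W^L)$, and
\begin{equation}\label{eq:grad}
\frac{\partial J}{\partial W^1_x}=v\,r^T,\qquad r:=Aw_x-b,\qquad \|r\|^2\ge2\lambda(J-J_{\min}).
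\end{equation}
We train by gradient flow (GF), $\dot\theta=-\nabla J(\theta)$, or by gradient descent (GD) with a fixed step $\eta>0$,
\[
\theta(t+1)=\theta(t)-\eta\nabla J(\theta(t)),\qquad t=0,1,2,\dots
\]
In formulas that cover both methods, $\eta=0$ stands for GF. As observed in \cite{HTW}, neither method changes $W^1_y$.

\begin{notation}
The norm $\|\cdot\|$ is the Euclidean norm on vectors and on parameter space, and the operator norm on linear maps. We write $|S|$ for the Lebesgue measure of a set and $B(z,R)$ for an open ball.
\end{notation}

\begin{notation}
The imbalance of $\theta$ is
\[
\delta(\theta)=\sum_{\ell=1}^{L-1}\|D_\ell\|,\qquad D_\ell=(W^{\ell+1})^TW^{\ell+1}-W^\ell(W^\ell)^T,
\]
and $\theta$ is balanced if $\delta(\theta)=0$. Replacing $W^1$ by $W^1_x$ defines $\delta(\theta_x)$. The normalized transversal derivative is the continuous function
\[
u=\frac{w_y}{\|\bm w\|^{1-1/L}},\qquad\text{with } u=0\text{ at }\bm w=0 .
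\]
\end{notation}

\subsection{Warm up: infinitesimal weights}

Near the origin the loss is governed by its lowest-order term:
\begin{equation}\label{eq:PQ}
J=J(\bm 0)-P+Q,\qquad P=b^Tw_x,\qquad Q=\tfrac12w_x^TAw_x .
\end{equation}
Here $P$ and $Q$ are homogeneous polynomials in $\theta_x$ of degrees $L$ and $2L$. Since $P$ is affine in each individual weight, it is harmonic, and its gradient flow preserves volume. This is the classical reason why an electrostatic field cannot trap a charge.

\begin{proposition}\label{prop:warm}
Let $L\ge3$. For almost every $\phi_0$, the solution of $\phi'=\nabla P(\phi)$, $\phi(0)=\phi_0$, blows up at a finite time $T_*(\phi_0)>0$, and $P(\phi(s))\to+\infty$ as $s\uparrow T_*(\phi_0)$.
\end{proposition}

\begin{proof}
Euler's identity $\phi\cdot\nabla P=LP$ gives
\[
(\|\phi\|^2)'=2LP,\qquad
\Big(\frac{P}{\|\phi\|^L}\Big)'=\frac{\|\nabla P\|^2-(\phi\cdot\nabla P)^2/\|\phi\|^2}{\|\phi\|^L}\ge0 .
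\]
If $P$ is ever positive, then $P\ge c\|\phi\|^L$ from that time on, for some $c>0$. Both claims follow because $L>2$.

Let $\mathcal N$ be the set of $\phi_0\in B(0,R)$ for which $P$ is never positive. These solutions stay in $B(0,R)$ forever. For rational $c$, let
$F_c=\{\phi_0\in\mathcal N:P(\phi_0)<c\le P(\phi(1))\}$.
Since $P$ increases along the flow, the images of $F_c$ at times $0,1,2,\dots$ are disjoint. They have equal volume and lie in $B(0,R)$, so $|F_c|=0$. Each point of $\mathcal N$ lies in some $F_c$ or is a critical point of the nonconstant polynomial $P$. Hence $|\mathcal N|=0$ for every $R$.
\end{proof}

The true loss has $\Delta J=\Delta Q\ge0$. Its flow therefore contracts volume, and there is no evident bound on the contraction accumulated over infinite time. The next section deals with this difficulty.

\section{Convergence of linear neural networks}\label{sec:conv}

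Call a critical point a \emph{strict saddle} if its Hessian has a negative eigenvalue, and \emph{flat} if its Hessian is zero. Strict saddles attract only a null set, by the center-stable manifold theorem \cite{Lee}. For $L\ge3$ the loss of an LNN also has non-strict saddles \cite{Kawaguchi,AMG}, about which that theorem is silent.

\paragraph{Prior works on the convergence of LNNs.}
Chitour, Liao and Couillet \cite{CLC} showed that GF always converges to a critical point. Their \emph{overfitting conjecture} asserts that the limit is a global minimizer for almost all data and initializations, and they proved it for $L=2$. For general $L$, Bah et al.\ \cite{BRTW} showed that almost every limit minimizes the loss among matrices of its own rank, and \cite{NRT} extends this to GD. With a scalar output, this leaves undecided whether the limit is $w_x^*$ or $0$.

The global convergence results that we know for $L\ge3$ restrict the initialization or the architecture. They require balanced or nearly balanced layers \cite{ACGH,Eftekhari,EC}, an initial loss at most $J(\bm0)$ \cite{MC}, spectral conditions on the matrices $D_\ell$ \cite{YKM,MVM}, or large width \cite{DH}. Recently, \cite{MPA} showed that the three-layer condition of \cite{MVM} holds with high probability for wide Gaussian networks, but can fail on an open set at finite width. The example at the end of this section shows that, for deeper networks, the values of the $D_\ell$ do not generically exclude flat saddles.

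\subsection{Flat critical points}

In this subsection $J:\mathbb R^p\to\mathbb R$ is any nonconstant real analytic function that is bounded below. Let $\Psi$ be either the time-one map of GF or the GD map $z\mapsto z-\eta\nabla J(z)$. We use two standard facts.
\begin{itemize}
\item[(F1)] A nonzero real analytic function on $\mathbb R^p$ vanishes only on a null set. Hence, if $\det D\Psi\not\equiv0$, then $\Psi$ is a local diffeomorphism outside a null set, and preimages of null sets under $\Psi$ are null.
\item[(F2)] Near any point $\bar z$ one has $|J-J(\bar z)|^\alpha\le C\|\nabla J\|$ for some $C$ and some $\alpha\in(0,1)$. Every bounded GF trajectory converges to a critical point \cite{Loj}. So does every bounded GD sequence with $J(z_k)-J(z_{k+1})\ge\frac\eta2\|\nabla J(z_k)\|^2$ for all $k$ \cite{AMA}.
\end{itemize}
We also need a finite-time form of the cone argument behind the stable manifold theorem.

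\begin{lemma}\label{lem:cone}
Let $M$ be a symmetric $p\times p$ matrix with $\|M\|\ge1+\kappa$, where $\kappa>0$. Suppose that $\|D\Psi-M\|\le\kappa/(8p)$ on a ball $B$ of radius $R$. Then for all $n\ge0$,
\[
\big|\{z:\ z,\Psi(z),\dots,\Psi^n(z)\in B\}\big|\le(2R)^p(1+\kappa/2)^{-n}.
\]
\end{lemma}

\begin{theorem}\label{thm:flat}
Let $Z$ be the set of flat critical points $z^*$ of $J$ such that, for some constant $C$ and in some neighborhood of $z^*$,
\begin{equation}\label{eq:lap}
\Delta J\le C\big(\|\nabla^2J\|^2+\|\nabla J\|\big).
\end{equation}
For GF, and for GD with any fixed step, the set of initial points whose trajectory converges to a point of $Z$ has measure zero.
\end{theorem}

The square in \eqref{eq:lap} cannot be dropped: the flat saddle of $z^3+z^4$ at $0$ attracts an interval.

The proof weighs two effects against each other. By \eqref{eq:lap}, a small nonzero Hessian has a negative eigenvalue comparable to its norm. A trajectory can accumulate a large volume contraction only by lingering somewhere for many multiples of the corresponding instability time. The set where it can do so is exponentially thin, and we show that this thinness outweighs the contraction accumulated on the way there.

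\begin{proof}
For GD we replace $J$ by $\eta J$ and so assume $\eta=1$. Fix $z^*\in Z$ and write
\[
H=\nabla^2J,\qquad h=\|H\|,\qquad s(z)=\|\Psi(z)-z\| .
\]

\emph{Step 1: local estimates.} There are a ball $U=B(z^*,2R)$ and a constant $K\ge1$ such that, on $U$,
\begin{itemize}
\item[(a)] $\frac12\|\nabla J\|\le s\le2\|\nabla J\|$ and $J-J\circ\Psi\ge\frac12\|\nabla J\|^2$;
\item[(b)] $H$ and $D\Psi$ are $K$-Lipschitz, and $\|D\Psi-I\|\le\frac12$;
\item[(c)] each of $\|D\Psi-I+H\|$, $\tr H$ and $-\log\det D\Psi$ is at most $K(h^2+s)$.
\end{itemize}
For GD we have $s=\|\nabla J\|$ and $D\Psi=I-H$, and the descent inequality holds because $H$ is small near $z^*$. For GF, let $z(t)$, $0\le t\le1$, start at a point $z$ so close to $z^*$ that $h(z(t))\le1/10$. Since $\frac d{dt}\nabla J=-H\nabla J$, we get $\|\nabla J(z(t))-\nabla J(z)\|\le\frac14\|\nabla J(z)\|$, which gives (a). Moreover $H(z(t))=H(z)+O(s)$, so the variational equation gives $D\Psi=e^{-H}+O(s)=I-H+O(h^2+s)$.

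In both cases (b) follows from smoothness and $D\Psi(z^*)=I$. The bound on $\tr H$ is \eqref{eq:lap}, and $\log\det D\Psi=-\tr H+O(h^2+s)$ completes (c). By (b), $\Psi$ is injective on $U$. Set
\[
a=\frac1{100p^2K},\qquad \varepsilon=\frac a{320pK},
\]
decrease $R$ so that $h\le a$ on $U$, and put $U'=B(z^*,R)$.

\emph{Step 2: lingering is rare.} For an integer $m\ge1$ define the Borel set
\[
S_m=\big\{z\in U':\ h(z)>0,\ \ \|\Psi^j(z)-z\|\le a\,h(z)\text{ for all integers }0\le j\le m/h(z)\big\}.
\]
We claim that
\begin{equation}\label{eq:thin}
|S_m|\le(60R)^pe^{-m/(32p)} .
\end{equation}
Fix $z\in S_m$ and abbreviate $h=h(z)$. Taking $j=1$ gives $s(z)\le ah$, so $K(h^2+s(z))\le2Kah\le h/2$. In particular $\tr H(z)\le h/2$. Hence $H(z)$ has an eigenvalue at most $-\kappa$, where $\kappa=h/(2p)$. Indeed, otherwise its largest eigenvalue would be $h$ and its trace would exceed $h/2$. Thus $M=I-H(z)$ has norm at least $1+\kappa$. Since $h\le KR$, the ball $B(z,3ah)$ lies in $U$, and on this ball
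\[
\|D\Psi-M\|\le3Kah+2Kah=\frac h{20p^2}\le\frac\kappa{8p}.
\]
Every $z'\in S_m\cap B(z,ah)$ has $h(z')\le2h$. Its orbit therefore stays in $B(z,3ah)$ up to time $n=\lfloor m/(2h)\rfloor\ge m/(4h)$. Lemma~\ref{lem:cone} and $\log(1+\kappa/2)\ge\kappa/4$ give
\[
|S_m\cap B(z,ah)|\le(6ah)^pe^{-m/(32p)} .
\]
By Vitali's covering lemma, there are countably many $z_i\in S_m$ such that the balls $B(z_i,ah(z_i))$ cover $S_m$ and the balls $B(z_i,ah(z_i)/5)\subset U$ are disjoint. Then $\sum_i(ah(z_i)/5)^p\le(2R)^p$, and summing proves \eqref{eq:thin}.

\emph{Step 3: little volume is lost before lingering.} Let $E$ be the Borel set of points $z$ whose orbit $z_j=\Psi^j(z)$ stays in $U'$ for all $j\ge0$ and has length $\sum_js(z_j)\le\varepsilon$. We claim that
\begin{equation}\label{eq:jac}
z\in E,\quad z_0,\dots,z_{k-1}\notin S_m
\qquad\Longrightarrow\qquad \det D\Psi^k(z)\ge e^{-m/(64p)} .
\end{equation}
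Cover $\{0,\dots,k-1\}$ by consecutive disjoint blocks of indices, as follows. Suppose that a block starts at $j<k$. If $h(z_j)=0$, the block is $\{j\}$. Otherwise, since $z_j\notin S_m$, there is a first $j'>j$ with $\|z_{j'}-z_j\|>ah(z_j)$, and $j'-j\le m/h(z_j)$. The block is then $\{j,\dots,j'-1\}$, and it may extend past $k-1$. On this block $h(z_i)\le2h(z_j)$, so
\[
\sum_{i=j}^{j'-1}h(z_i)^2\le4m\,h(z_j)\le\frac{4m}a\sum_{i=j}^{j'-1}s(z_i).
\]
Summing over the blocks gives $\sum_{i<k}h(z_i)^2\le4m\varepsilon/a$. By (c) and the chain rule,
\[
-\log\det D\Psi^k(z)\le K\Big(\frac{4m\varepsilon}a+\varepsilon\Big)\le\frac{5Km\varepsilon}a=\frac m{64p}.
\]

\emph{Step 4: $E$ is null.} Critical points form a null set by (F1). By (a), every other point of $E$ belongs to a set
\[
F=\{z\in E:\ J(\Psi(z))\le c<J(z)\}
\]
with $c$ rational. It suffices to show $|F|=0$. Each $\Psi^k$ is injective on $E$, and the sets $\Psi^k(F)$, $k\ge0$, are pairwise disjoint. Indeed, if $\Psi^k(z)=\Psi^l(z')$ with $z,z'\in F$ and $k<l$, then $z=\Psi^{l-k}(z')$, which forces $J(z)\le c$.

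Fix $m$. Let $F_k$ consist of the points of $F$ whose orbit first meets $S_m$ at time $k$, and let $F_\infty$ consist of those whose orbit never meets it. By \eqref{eq:jac} and a change of variables, each of the infinitely many disjoint sets $\Psi^k(F_\infty)\subset U'$ has measure at least $e^{-m/(64p)}|F_\infty|$. Hence $|F_\infty|=0$. The sets $\Psi^k(F_k)$ are disjoint subsets of $S_m$, so
\[
|F|=\sum_{k\ge0}|F_k|\le e^{m/(64p)}\sum_{k\ge0}|\Psi^k(F_k)|
\le e^{m/(64p)}|S_m|\le(60R)^pe^{-m/(64p)} .
\]
Letting $m\to\infty$ gives $|F|=0$.

\emph{Step 5: conclusion.} Countably many of the balls $U'$ cover $Z$. Let an orbit $z_k$ converge to a point $\bar z$ in one of them, and put $e_k=J(z_k)-J(\bar z)$. For large $k$ the numbers $e_k$ decrease to $0$. If one of these is zero, the orbit is constant from then on, by (a). Otherwise concavity, (a) and (F2) give
\[
e_k^{1-\alpha}-e_{k+1}^{1-\alpha}\ge(1-\alpha)e_k^{-\alpha}(e_k-e_{k+1})\ge c'\,s(z_k)
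\]
for large $k$ and some $c'>0$. Thus the orbit has finite length, and some $z_k$ lies in the corresponding set $E$. Since $\det D\Psi(z^*)=1$, every $\Psi^{-k}(E)$ is null by (F1). The set in the theorem lies in a countable union of such sets.
\end{proof}

\subsection{Gradient descent for networks of any depth}

We return to the loss of an LNN, regarded as a function of $\theta_x$. The next proposition is where the scalar output is used.

\begin{proposition}\label{prop:saddle}
Every critical point of $J$ that is not a global minimizer is either a strict saddle or flat, and $\Delta J\le C\|\nabla^2J\|^2$ in a neighborhood of it.
\end{proposition}

\begin{proof}
At such a point $r\neq0$, so $v=0$ by \eqref{eq:grad}. At any point, and for any directions $\xi,\xi'$,
\begin{equation}\label{eq:hess}
\nabla^2J[\xi,\xi']=(Dw_x\,\xi)^TA(Dw_x\,\xi')+r^TD^2w_x[\xi,\xi'].
\end{equation}
Since $w_x$ is affine in each individual weight, the last term has trace zero. Hence
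\begin{equation}\label{eq:trace}
\Delta J=\tr\big((Dw_x)^TA\,Dw_x\big).
\end{equation}
Regard $v$ as a function of $\zeta=(W^2,\dots,W^L)$. At a point near the given one, choose unit vectors $e$ and $\dot\zeta$ with $e^TDv\,\dot\zeta=\|Dv\|$. In the coordinates $(W^1_x,\zeta)$, take the unit directions $\xi=(er^T/\|r\|,0)$ and $\xi'=(0,\dot\zeta)$. Then \eqref{eq:v} and \eqref{eq:hess} give
\begin{equation}\label{eq:mixed}
\|\nabla^2J\|\ge\nabla^2J[\xi,\xi']\ge\big(\|r\|-\|v\|\|A\|\|W^1_x\|\big)\|Dv\|\ge c\|Dv\|
\end{equation}
in a neighborhood of the critical point, with $c>0$. By Euler's identity $(L-1)v=Dv\,\zeta$, we also have there
\[
\|Dw_x\|\le\|v\|+\|W^1_x\|\|Dv\|\le C'\|Dv\| .
\]
With \eqref{eq:trace} and \eqref{eq:mixed}, this proves the bound on $\Delta J$.

At the critical point itself, $\nabla^2J[\xi,\xi]=0$. If $Dv\ne0$ there, then $\nabla^2J[\xi,\xi']>0$, so the Hessian is indefinite. If $Dv=0$, then $Dw_x=0$ and the Hessian has trace zero. It then vanishes or has a negative eigenvalue.
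\end{proof}

\begin{theorem}\label{thm:avoid}
Consider GF, or GD with any fixed step $\eta>0$, for an LNN of any depth and widths. The set of $\theta_x(0)$ from which training converges to a point other than a global minimizer has measure zero.
\end{theorem}

\begin{proof}
We first check that $\det D\Psi\not\equiv0$; for GD compare \cite{CG}. For GF the determinant never vanishes. For GD, choose $W^2,\dots,W^L$ with $\eta\lambda\|v\|^2>1$, and set $W^1_x=v(w_x^*)^T/\|v\|^2$, so that $r=0$. By \eqref{eq:hess}, the nonzero eigenvalues of $\nabla^2J$ are then those of
$A^{1/2}Dw_x(Dw_x)^TA^{1/2}\succeq\|v\|^2A$.
They all exceed $1/\eta$, so $I-\eta\nabla^2J$ is invertible.

A limit of training is a critical point. By Proposition~\ref{prop:saddle} and Theorem~\ref{thm:flat}, only strict saddles remain to be treated. At a strict saddle, $D\Psi$ equals $e^{-\nabla^2J}$ or $I-\eta\nabla^2J$, a symmetric matrix of norm greater than one. By Lemma~\ref{lem:cone} with $n\to\infty$, the points whose orbit stays forever in a small ball around it form a null set. Cover the strict saddles by countably many such balls and apply (F1).
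\end{proof}

Since GF always converges (see \cite{CLC} or Theorem~\ref{thm:main}), this proves the overfitting conjecture for scalar outputs, and it does so for every data set. In the excluded case $b=0$, all critical points are global minimizers by \eqref{eq:v} and \eqref{eq:grad}. Noisy inputs that span $\mathbb R^d$ are covered by taking $d_y=0$. Thus the estimate of \cite[Theorem 2.1]{HTW} for the least-squares solution with noisy data applies to the network that GF produces from almost every initialization.

\paragraph{An example.}
GF conserves the matrices $D_\ell$, so one might hope that flat saddles occur only for exceptional values of them. This is false. Let $L=6$, let $d=d_x=2$, and let all hidden widths be $2$. With $\bm1=e_1+e_2$ and $0\ne c\perp b$, take
\[
W^1=e_1c^T,\quad W^2=W^5=e_1\bm1^T,\quad
W^3=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad W^4=e_1e_2^T,\quad W^6=e_2^T .
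\]
The three factors $W^1b$, $W^4W^3W^2$ and $W^6W^5$ vanish. Hence $P$ and $Q$ in \eqref{eq:PQ} vanish to at least third order, and the point is a flat saddle. So is its image under the loss-preserving linear map $W^\ell\mapsto e^{S_\ell}W^\ell e^{-S_{\ell-1}}$, for symmetric $S_1,\dots,S_5$ and $S_0=0$, $S_6=0$. The derivative $\mathcal L$ of $(S_\ell)\mapsto(D_\ell)$ at $0$ satisfies
\[
\langle\mathcal LS,S\rangle=-2\sum_{\ell=1}^6\|S_\ell W^\ell-W^\ell S_{\ell-1}\|_F^2 .
\]
Suppose that all six terms vanish. The first two give $S_1=0$ and $S_2=\sigma e_2e_2^T$ for some scalar $\sigma$. The third gives $S_3=\sigma\bm1e_2^T$, so $\sigma=0$ by symmetry. The fourth and fifth give $S_4=0$ and $S_5e_1=0$, and the sixth gives $S_5=0$. Thus $\mathcal L$ is invertible, and flat saddles realize a nonempty open set of values of $(D_1,\dots,D_5)$.

\section{Regularization and side effects of depth}\label{sec:depth}

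Write
\[
X=\|w_x\|^2,\qquad Y=\|w_y\|^2,\qquad \mu=\frac{(L-1)Y}{LX+Y}.
\]
Theorem 2.4 of \cite{HTW} concerns balanced GF with $w_y(0)\ne0$, and assumes $w_x^Tr\neq0$ throughout $[0,T]$. It states that
\begin{equation}\label{eq:HTW}
\begin{aligned}
Y(T)-Y(0)&\le\mu(0)\big(X(T)-X(0)\big)\le0&&\text{if } b^T(w_x(0)-w_x^*)>0,\\
Y(T)-Y(0)&\ge\mu(T)\big(X(T)-X(0)\big)\ge0&&\text{if } w_x(0)^Tr(0)<0 .
\end{aligned}
\end{equation}

\subsection{The transversal derivative without balance}

The following lemma is purely algebraic. Its last part ties $u$ to the block $W^1_y$, which training never changes.

\begin{lemma}\label{lem:align}
For any $\theta$, with $\rho=\|\bm w\|^{2/L}$ and $\delta=\delta(\theta)$:
\begin{enumerate}
\item $\|W^\ell\|^2\le\rho+2\delta$ for all $\ell$;
\item $\rho^L\le(\rho+2\delta)\|v\|^2$ and $\|v\|^2\le(\rho+\delta)^{L-1}$;
\item $-\delta I\preceq(W^1_y)^TW^1_y-uu^T\preceq3\delta I$.
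\end{enumerate}
Parts 1 and 2 also apply to the network $\theta_x$, with $\rho=\|w_x\|^{2/L}$ and $\delta=\delta(\theta_x)$.
\end{lemma}

Combining it with Theorem~\ref{thm:avoid} gives our main theorem.

\begin{theorem}\label{thm:main}
Consider an LNN of any depth $L\ge2$ and any widths, and a bounded set $\mathcal B$ of initializations. There is $\eta_0>0$ such that the following holds for GF, and for GD with any fixed step $\eta\le\eta_0$. Put $\bar\delta=\delta(\theta(0))+4\eta J(\theta(0))$.
\begin{enumerate}
\item For every $\theta(0)\in\mathcal B$, training converges to a critical point, and
\begin{equation}\label{eq:law}
\big\|u(t)u(t)^T-u(0)u(0)^T\big\|\le4\bar\delta\qquad\text{for all }0\le t\le\infty .
\end{equation}
\item For almost every $\theta(0)\in\mathcal B$, and also for every $\theta(0)\in\mathcal B$ with $\|u(0)\|^2>4\bar\delta$, the limit is a global minimizer. In that case $\bm w(t)$ converges exponentially fast to a point $(w_x^*,w_y^*)$, and
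\begin{equation}\label{eq:limit}
\left|\frac{\|w_y^*\|^2}{\big(\|w_x^*\|^2+\|w_y^*\|^2\big)^{1-1/L}}
-\frac{\|w_y(0)\|^2}{\big(\|w_x(0)\|^2+\|w_y(0)\|^2\big)^{1-1/L}}\right|\le4\bar\delta .
\end{equation}
\end{enumerate}
\end{theorem}

The constants in the exponential rate may depend on the initialization. The estimate \eqref{eq:limit} is \emph{a priori}. Indeed, $\psi(X,Y)=Y/(X+Y)^{1-1/L}$ increases strictly from $0$ to $\infty$ in $Y$, so \eqref{eq:limit} confines $\|w_y^*\|$ to an interval that can be computed before training. In particular, training shrinks the transversal derivative when
\[
\psi\big(\|w_x^*\|^2,Y(0)\big)-\psi\big(X(0),Y(0)\big)
\]
exceeds $4\bar\delta$, and enlarges it when this difference is below $-4\bar\delta$.

The error in \eqref{eq:limit} has the right order. Take GF with $L=2$ and $n_1=1$, so that $\|u\|^2=\|W^1_y\|^2|W^2|/\|W^1\|$. By part 2, we can choose initializations that lead to a global minimizer and have $\|W^1_y\|=\epsilon$ and $W^1_x,W^2=o(\epsilon)$ as $\epsilon\to0$. Then $\bar\delta\sim\epsilon^2$ and $\|u(0)\|^2=o(\epsilon^2)$. At the limit, $|W^2|\|W^1\|\ge\|w_x^*\|$, while the squares of the two factors differ by $\bar\delta$. Hence $\|u(\infty)\|^2\sim\bar\delta$, and the constant $4$ cannot be replaced by one smaller than $1$.

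\begin{corollary}\label{cor:balanced}
Consider GF from any balanced initialization with $w_y(0)\neq0$.
\begin{enumerate}
\item We have $w_x(t)\to w_x^*$ and $u(t)\equiv u(0)$. For all $0\le T\le\infty$,
\[
\mu(T)\big(X(T)-X(0)\big)\le Y(T)-Y(0)\le\mu(0)\big(X(T)-X(0)\big).
\]
\item We have $w_y^*=\sqrt{\chi_L}\,w_y(0)$, where $\chi_L$ is the unique positive root of
\[
\|\bm w(0)\|^2\chi^{1/(L-1)}=\|w_x^*\|^2/\chi+\|w_y(0)\|^2 .
\]
The sign of $\chi_L-1$ is that of $\|w_x^*\|-\|w_x(0)\|$. For fixed $\bm w(0)$ and growing $L$, the factor $\chi_L$ moves monotonically away from $1$ and tends to $\|w_x^*\|^2/\|w_x(0)\|^2\in(0,\infty]$.
\end{enumerate}
\end{corollary}

The boundary between regularization and side effect is therefore the sphere $\|w_x(0)\|=\|w_x^*\|$. Unless $b$ is an eigenvector of $A$, the half-space in \eqref{eq:HTW} contains points inside this sphere. From such points the decrease in \eqref{eq:HTW} is temporary, and the trained network is less stable than the initial one.

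\subsection{Gaussian initialization}

For random weights, the whole distribution of $w_y^*$ can be described.

\begin{theorem}\label{thm:gauss}
Consider GF. Let $\theta_x(0)$ have a density, and let $W^1_y$ be independent of $\theta_x(0)$ with i.i.d.\ $N(0,\nu^2)$ entries. Put $\rho_*=\|w_x^*\|^{2/L}$ and $\delta_x=\delta(\theta_x(0))$. Almost surely $\bm w(t)\to(w_x^*,w_y^*)$. Conditionally on $\theta_x(0)$,
\[
w_y^*\sim N(0,\beta\nu^2I_{d_y}),\qquad
\frac{\rho_*^L}{\rho_*+2\delta_x}\le\beta\le(\rho_*+\delta_x)^{L-1},
\]
where $\beta$ is a function of $\theta_x(0)$. If all weights are i.i.d.\ $N(0,\nu^2)$, then for fixed data and architecture, as $\nu\to0$,
\begin{equation}\label{eq:gauss}
\mathbb E\|w_y^*\|^2=d_y\nu^2\Big(\|w_x^*\|^{2-2/L}+O(\nu^2)\Big).
\end{equation}
\end{theorem}

Linear regression with the same initial variance has $\mathbb E\|w_y^*\|^2=d_y\nu^2$. For small Gaussian weights, added depth thus regularizes when $\|w_x^*\|<1$ and harms when $\|w_x^*\|>1$. In both cases $w_y$ grows during training, from order $\nu^L$ to order $\nu$.

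\subsection{Slow convergence from small weights}

By \cite[Theorem 2.3]{HTW}, a balanced network with small $\|\bm w(0)\|$ needs time at least of order $\|\bm w(0)\|^{2/L-1}$ to move appreciably. For weights of size $\nu$ this is $\nu^{2-L}$. The next theorem shows that, in almost every direction, the whole training takes time of exactly this order.

\begin{theorem}\label{thm:time}
Let $L\ge3$ and $0<\epsilon<\|w_x^*\|$. Run GF from $\theta_x(0)=\nu\phi_0$, and let $T_\nu$ be the first time at which $\|w_x(t)-w_x^*\|\le\epsilon$. For almost every $\phi_0$,
\[
\lim_{\nu\downarrow0}\nu^{L-2}T_\nu=T_*(\phi_0)\in(0,\infty),
\]
where $T_*$ is the blow-up time in Proposition~\ref{prop:warm}.
\end{theorem}

\paragraph{Related work.}
The conservation of the $D_\ell$ under GF is well known \cite{ACH,CLC}. In the exactly balanced case, the identity $u(t)\equiv u(0)$ is not new. It is the transversal part of the mirror-flow description in \cite{Azulay} for two layers and in \cite[Theorem B.10]{Kunin} for deeper networks, which identifies the limit provided that it fits the data. Lemma~\ref{lem:align} is a version of the layer alignment estimates in \cite[Lemma 2]{MC}, which build on work of Ji and Telgarsky.

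For unbalanced networks, upper bounds on the transversal component appear in \cite{MTVM} for two layers, and in \cite{CL} for deep networks. The latter are either in terms of the whole trajectory, or for wide networks whose middle layers start at the identity. The minimum-norm limit for vanishing initialization is proved in \cite{YKM} under sign conditions on the $D_\ell$. Theorems~\ref{thm:main} and~\ref{thm:gauss} are two-sided and need none of these conditions. The independence of the untrained Gaussian block was used for two-layer ReLU networks in \cite{MYV}. The rescaling behind Theorem~\ref{thm:time} is that of \cite{Jacot,KH}, where directions that escape from the origin are studied. What we add is that, in our setting, almost every direction escapes.

\section{Summary}\label{sec:summary}

A scalar-output linear network of any depth, trained by gradient flow or small-step gradient descent, reaches the least-squares fit from almost every initialization. Flat saddles can delay training, but they capture only a null set, because the loss is nearly harmonic around them. The transversal derivative of the trained network is fixed by its initial value, by the depth and by the norms of $w_x(0)$ and $w_x^*$, up to an error governed by the imbalance and the step size.

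We have not treated stochastic gradients or the ReLU networks also studied in \cite{HTW}. Nor have we proved the overfitting conjecture for vector outputs. There, saddles of intermediate rank can have a nonzero positive semidefinite Hessian \cite{AMG}, and Theorem~\ref{thm:flat} does not apply to them.

\appendix
\section{Proofs for convergence}

\subsection{Proof of Lemma~\ref{lem:cone}}
\begin{proof}
Put $\gamma=\kappa/(4p)$. The $p$ open intervals of radius $\gamma$ around the moduli of the eigenvalues of $M$ have total length $\kappa/2$. They cannot cover $[1+\kappa/2,1+\kappa]$, so we may choose $\tau$ in this interval outside all of them. Let $V$ be the span of the eigenvectors whose eigenvalues have modulus greater than $\tau$. It is nonzero because $\|M\|\ge1+\kappa$. Writing $\xi=\xi_++\xi_-$ with $\xi_+\in V$ and $\xi_-\in V^\perp$, we have
\[
\|M\xi_+\|\ge(\tau+\gamma)\|\xi_+\|,\qquad\|M\xi_-\|\le(\tau-\gamma)\|\xi_-\| .
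\]
Let $z,z'\in B$, $\xi=z-z'$ and $\tilde\xi=\Psi(z)-\Psi(z')$. If $\|\xi_-\|\le\|\xi_+\|$, then $\|\tilde\xi-M\xi\|\le\frac\gamma2\|\xi\|\le\gamma\|\xi_+\|$, and therefore
\[
\|\tilde\xi_-\|\le\tau\|\xi_+\|\le\|\tilde\xi_+\| .
\]
Now let $z,z'$ belong to the set in the lemma, with $z-z'\in V$. Iterating gives $\tau^n\|z-z'\|\le\|\Psi^n(z)-\Psi^n(z')\|\le2R$. Every line parallel to a fixed nonzero vector of $V$ thus meets the set in a piece of diameter at most $2R\tau^{-n}$. Fubini's theorem bounds the measure of the set by $(2R)^{p-1}\cdot2R\tau^{-n}$.
\end{proof}

\section{Proofs for the effects of depth}

\subsection{Proof of Lemma~\ref{lem:align}}
\begin{proof}
By continuity we may assume $\bm w\ne0$. Define $v_L=1$ and $v_{\ell-1}=(W^\ell)^Tv_\ell$, so that $v_1=v$ and $v_0=\bm w$. Put $q_\ell=\|v_{\ell-1}\|^2/\|v_\ell\|^2$. The product $q_1\cdots q_L$ equals $\rho^L$, so $\min_\ell q_\ell\le\rho\le\max_\ell q_\ell$.

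For $1\le\ell<L$ we have $\|v_\ell\|^2=v_{\ell+1}^TW^{\ell+1}v_\ell\le\|v_{\ell+1}\|\|W^{\ell+1}v_\ell\|$. Hence
\[
\|v_{\ell-1}\|^2=\|W^{\ell+1}v_\ell\|^2-v_\ell^TD_\ell v_\ell\ge\big(q_{\ell+1}-\|D_\ell\|\big)\|v_\ell\|^2 .
\]
It follows that $q_k\ge q_\ell-\delta$ whenever $k\le\ell$. In particular,
\begin{equation}\label{eq:q}
q_1\ge\rho-\delta,\qquad q_L\le\min(q_1,\rho)+\delta .
\end{equation}
Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, padded with zeros. Weyl's inequality gives $\sigma_i(W^\ell)^2\le\sigma_i(W^{\ell+1})^2+\|D_\ell\|$. Since $W^L$ is a single row of squared norm $q_L$,
\begin{equation}\label{eq:sv}
q_\ell\le\sigma_1(W^\ell)^2\le q_L+\delta,\qquad\sigma_2(W^\ell)^2\le\delta .
\end{equation}
Part 1 follows from \eqref{eq:q} and \eqref{eq:sv}.

For part 2, note that $\rho^L=q_1\|v\|^2$ and $q_1\le\rho+2\delta$. If $q_1\ge\rho$, then $\|v\|^2\le\rho^{L-1}$. Otherwise $\|v\|^2=q_2\cdots q_L\le(q_1+\delta)^{L-1}\le(\rho+\delta)^{L-1}$.

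For part 3, let $\hat v$ and $\hat{\bm w}$ be the unit vectors along $v$ and $\bm w$. Since $(W^1)^T\hat v=\sqrt{q_1}\,\hat{\bm w}$,
\begin{equation}\label{eq:split}
(W^1)^TW^1-\rho\,\hat{\bm w}\hat{\bm w}^T=(q_1-\rho)\hat{\bm w}\hat{\bm w}^T+\Xi,
\qquad \Xi=(W^1)^T(I-\hat v\hat v^T)W^1\succeq0 .
\end{equation}
For every unit vector $e\perp\hat v$, Ky Fan's inequality gives $\|(W^1)^Te\|^2+q_1\le\sigma_1(W^1)^2+\sigma_2(W^1)^2$. By \eqref{eq:sv}, $\|\Xi\|\le q_L+2\delta-q_1$. This also holds when $n_1=1$, where $\Xi=0$. By \eqref{eq:q}, the eigenvalues of \eqref{eq:split} are at least $-\delta$ and at most
\[
\max(q_1-\rho,0)+q_L+2\delta-q_1=q_L-\min(q_1,\rho)+2\delta\le3\delta .
\]
The lower right $d_y\times d_y$ block of \eqref{eq:split} is $(W^1_y)^TW^1_y-uu^T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $G_\ell=\partial J/\partial W^\ell$. The chain rule gives $(W^{\ell+1})^TG_{\ell+1}=G_\ell(W^\ell)^T$. Hence $D_\ell$ is constant under GF, and one GD step changes it by $\eta^2(G_{\ell+1}^TG_{\ell+1}-G_\ell G_\ell^T)$. One GD step thus increases $\delta(\theta)$ by at most $2\eta^2\|\nabla J\|^2$. The same statements hold for $\delta(\theta_x)$.

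Let $J_1$ and $\delta_1$ be the suprema of $J$ and $\delta(\theta_x)$ over $\mathcal B$. Since $J\le J_1$ bounds $w_x$, part 1 of Lemma~\ref{lem:align} shows that
\[
\mathcal K=\{\theta_x:\ J\le J_1,\ \delta(\theta_x)\le\delta_1+4J_1\}
\]
is compact. GF trajectories from $\mathcal B$ stay in $\mathcal K$. For GD, choose $\eta_0\le1$ such that $\eta_0\|\nabla J\|\le1$ on $\mathcal K$, and $\eta_0\|\nabla^2J\|\le1$ within distance $1$ of $\mathcal K$. A step from a point of $\mathcal K$ then lowers $J$ by at least $\frac\eta2\|\nabla J\|^2$. If $\theta_x(0),\dots,\theta_x(t)\in\mathcal K$, it follows that
\[
2\eta^2\sum_{k=0}^t\|\nabla J(\theta(k))\|^2\le4\eta J(\theta(0)),
\]
and so $\theta_x(t+1)\in\mathcal K$. By induction, GD stays in $\mathcal K$ too. For both methods we obtain $\delta(\theta(t))\le\bar\delta$ for all $t$, and (F2) gives convergence to a critical point.

Since $W^1_y$ is constant, part 3 of Lemma~\ref{lem:align} gives
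\[
(W^1_y)^TW^1_y-3\bar\delta I\preceq u(t)u(t)^T\preceq(W^1_y)^TW^1_y+\bar\delta I,\qquad0\le t\le\infty .
\]
Comparing times $t$ and $0$ proves \eqref{eq:law}. In particular $\big|\|u(t)\|^2-\|u(0)\|^2\big|\le4\bar\delta$.

By Theorem~\ref{thm:avoid} and Fubini's theorem, the limit is a global minimizer for almost every $\theta(0)$. If $\|u(0)\|^2>4\bar\delta$, then $u\ne0$ at the limit. There $v\ne0$ by \eqref{eq:v}, and so $r=0$ by \eqref{eq:grad}. In either case $w_x(t)\to w_x^*$, and \eqref{eq:limit} follows by taking $t=\infty$.

Finally, $w_x^*\neq0$ forces $v\neq0$ at the limit. By \eqref{eq:grad}, $\|\nabla J\|^2\ge c(J-J_{\min})$ for large $t$ and some $c>0$. Hence $J-J_{\min}$ decays exponentially, and so does $r$. Since $\|\nabla J\|\le C\|r\|$ on $\mathcal K$, the parameters and $\bm w(t)$ converge exponentially.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:balanced}}
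\begin{proof}
Here $\bar\delta=0<\|u(0)\|^2$. Theorem~\ref{thm:main} shows that $w_x(t)\to w_x^*$ and that $uu^T$ is constant. By continuity, $u$ is constant. Thus $Y>0$ and $X=\varphi(Y)$ for $0\le t\le\infty$, where
\[
\varphi(Y)=\big(Y/\|u(0)\|^2\big)^{L/(L-1)}-Y .
\]
This function is convex, and along the trajectory $\varphi'(Y)=\frac L{L-1}\frac{X+Y}Y-1=1/\mu$. Therefore
\[
\frac{Y(T)-Y(0)}{\mu(0)}\le X(T)-X(0)\le\frac{Y(T)-Y(0)}{\mu(T)},
\]
which proves part 1.

The identity $u(\infty)=u(0)$ says that $w_y^*=\sqrt\chi\,w_y(0)$ with $\chi^{L/(L-1)}\|\bm w(0)\|^2=\|w_x^*\|^2+\chi Y(0)$. Equivalently, $\chi$ is a zero of
\[
\Theta_L(\chi)=\|\bm w(0)\|^2\chi^{1/(L-1)}-\|w_x^*\|^2/\chi-Y(0).
\]
This function is strictly increasing, and $\Theta_L(1)=X(0)-\|w_x^*\|^2$. This gives uniqueness and the sign of $\chi_L-1$. As $L$ grows, $\Theta_L(\chi)$ increases if $\chi<1$ and decreases if $\chi>1$, which gives the monotonicity of $\chi_L$. The pointwise limit of $\Theta_L$ is $X(0)-\|w_x^*\|^2/\chi$, which gives the limit of $\chi_L$.
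\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\begin{proof}
Almost sure convergence follows from Theorem~\ref{thm:main}. The evolution of $\theta_x$ does not involve $W^1_y$, so $v^*=\lim_{t\to\infty}v(t)$ is a function of $\theta_x(0)$. Given $\theta_x(0)$, the vector $w_y^*=(W^1_y)^Tv^*$ therefore has law $N(0,\beta\nu^2I_{d_y})$ with $\beta=\|v^*\|^2$. Since GF conserves $\delta(\theta_x)$, part 2 of Lemma~\ref{lem:align}, applied to the limit of $\theta_x(t)$, gives the bounds on $\beta$.

If all weights are $N(0,\nu^2)$, then $\delta_x/\nu^2$ has a law independent of $\nu$, with finite moments of all orders. Taking expectations in
$\rho_*^{L-1}(1-2\delta_x/\rho_*)\le\beta\le(\rho_*+\delta_x)^{L-1}$
gives $\mathbb E\beta=\rho_*^{L-1}+O(\nu^2)$, which is \eqref{eq:gauss}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}
\begin{proof}
Fix $\phi_0$ for which the conclusion of Proposition~\ref{prop:warm} holds, with solution $\phi$ and blow-up time $T_*$. By \eqref{eq:PQ}, the rescaled trajectory $\phi_\nu(s)=\nu^{-1}\theta_x(\nu^{2-L}s)$ solves
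\[
\phi_\nu'=\nabla P(\phi_\nu)-\nu^L\nabla Q(\phi_\nu),\qquad\phi_\nu(0)=\phi_0 .
\]
For each $s<T_*$, continuous dependence on parameters gives $\phi_\nu\to\phi$ uniformly on $[0,s]$. Thus $w_x=O(\nu^L)$ up to time $\nu^{2-L}s$, and $\liminf_{\nu\downarrow0}\nu^{L-2}T_\nu\ge T_*$.

For the upper bound, put $G=J(\bm0)-J=P-Q$ and $G_*=J(\bm0)-J_{\min}>0$. The function $G$ increases along GF, and $G\le\|b\|\|w_x\|$. Take $s<T_*$ so close to $T_*$ that $P_s:=P(\phi(s))>0$ and $(P_s/(2\|b\|))^{2/L}\ge2\delta(\phi_0)$. For small $\nu$ and all $t\ge\nu^{2-L}s$ we have $G\ge\nu^LP_s/2$. Hence
\[
\|w_x\|^{2/L}\ge2\nu^2\delta(\phi_0)=2\delta(\theta_x(t)).
\]
Part 2 of Lemma~\ref{lem:align} now gives $\|v\|^2\ge\frac12\|w_x\|^{2-2/L}$, and \eqref{eq:grad} gives
\[
\dot G=\|\nabla J\|^2\ge\|v\|^2\|r\|^2\ge\lambda\,(G/\|b\|)^{2-2/L}(G_*-G).
\]
Since $2-2/L>1$, integration shows that $G$ reaches $G_*/2$ within a further time $C(\nu^LP_s)^{2/L-1}$, where $C$ depends only on the data and $L$. After an additional time bounded independently of $\nu$, we have $G_*-G\le\lambda\epsilon^2/2$, and so $\|w_x-w_x^*\|\le\epsilon$. Therefore
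\[
\limsup_{\nu\downarrow0}\nu^{L-2}T_\nu\le s+CP_s^{2/L-1}.
\]
As $s\uparrow T_*$ we have $P_s\to\infty$, and the right-hand side tends to $T_*$.
\end{proof}

\end{document}
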